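\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{\bf Scheduling of unit-length jobs with random regular incompatibility graphs: a convex limit shape below the colorability threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the scheduling of $n$ identical jobs on $k$ uniform machines when the incompatibility graph is a random $d$-regular graph, with $k,d\geq 3$ fixed. We prove that for every $k$ there is a real threshold $d_k$. If $d>d_k$ then, with probability tending to 1, no schedule exists. If $d<d_k$ then the feasible load vectors, divided by $n$, converge to a deterministic convex body. Moreover, with probability tending to 1, all integer load vectors corresponding to any fixed compact subset of its interior are realized exactly. Hence for $d<d_k$ the optimal schedule length divided by $n$ has a limit for all speeds, and the conflicts cause no delay at all if the normalized speeds lie in the interior of the body. It also follows that, if $d$ equals none of the thresholds, the chromatic number and the equitable chromatic number are concentrated on one and the same value. The case $d=d_k$, which can occur only if $d_k$ is an integer, remains open. The proofs do not give an efficient algorithm.
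\end{abstract}

\section{Introduction}
A school has hired a few coaches of different capacities for a trip, with exactly one seat per pupil. Every pupil has fallen out with three others, and pupils who have fallen out must not share a coach. If the quarrels were arranged by an adversary, it is hard to decide whether the trip can take place. If they arose by chance, one expects the answer to depend only on the proportions between the capacities. We show that in a large school this is so, except possibly for borderline proportions, and that the good proportions form a convex set.

In the language of scheduling, we have $n$ unit-length jobs and $k$ machines with positive speeds $s_1,\ldots,s_k$. The jobs are the vertices of an \emph{incompatibility graph} $G$, and adjacent jobs must go to different machines. A schedule is therefore a proper $k$-coloring of $G$. If its classes have sizes $n_1,\ldots,n_k$ then its length is $\max_i n_i/s_i$. The least possible length is denoted by $C^*_{\max}$. To know $C^*_{\max}$ for all speeds, we need to know which vectors $(n_1,\ldots,n_k)$ occur. We take for $G$ the uniformly random $d$-regular graph $G_{n,d}$, where $d\geq3$ is fixed and $n\to\infty$ with $dn$ even. An event holds \emph{asymptotically almost surely} (a.a.s.) if its probability tends to 1. We assume $k\geq3$, because $G_{n,d}$ is a.a.s.\ not bipartite.

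Scheduling with an incompatibility graph goes back to Bodlaender, Jansen and Woeginger \cite{bjw}. Furma\'nczyk and Kubale \cite{fk} treated $d=k=3$. They showed that the problem is NP-hard, but that it can be solved optimally for almost all cubic graphs if $3s_1/4\leq s_2=s_3<s_1$. Their result raises the question studied here: for which speeds are random conflicts harmless? For arbitrary graphs of maximum degree $d$, Birken \cite{birken} showed that class sizes up to $n/(d+1)$ can be prescribed freely. Random graphs admit much larger classes, but the work on their colorings has mainly concerned colorability itself. Kemkes, P\'erez-Gim\'enez and Wormald \cite{kpw} proved that $G_{n,d}$ is a.a.s.\ $k$-colorable if $d<2(k-1)\ln(k-1)$. Coja-Oghlan, Efthymiou and Hetterich \cite{ceh} obtained a threshold in $d$, with at most one undecided degree, for all $k$ above an unspecified constant. Both papers apply the second moment method to colorings with equal classes. The interpolation method of Bayati, Gamarnik and Tetali \cite{bgt}, developed by Salez \cite{salez} and adapted to size constraints by Huang \cite{huang}, works for all degrees. However, it does not distinguish a proper coloring from one with $o(n)$ monochromatic edges. For random SAT with independent clauses, the existence of a threshold was recently proved by Carenini \cite{carenini} and by OpenAI \cite{openai}. Panchenko \cite{panchenko} identified it with the density above which a linear number of clauses must be violated. In a regular graph there is a further obstacle: the degree cannot be lowered slightly to make room for repairs.

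The paper is divided according to the steps of the proof. In Section \ref{sec2} we define a threshold $d_k$ and a convex set $K$, which describes the loads of schedules with $o(n)$ conflicts. This part follows the known interpolation method. In Section \ref{sec3} we show that these conflicts can be removed if $o(n)$ random edges are omitted. In Section \ref{sec4} we show that for $d<d_k$ a linear number of jobs can be assigned in advance. We assign them so that some edges become harmless and the loads can be adjusted one job at a time. Section \ref{sec3} contains the main result, Theorem \ref{main}, which holds for every $k\geq3$. It says that for $d>d_k$ there is a.a.s.\ no schedule, while for $d<d_k$ the feasible load vectors are a.a.s.\ exactly the integer points of $nK$, apart from points within $o(n)$ of the boundary. The condition $d<d_k$ holds in particular whenever $d\leq k$. We then deduce the consequences for equitable coloring and for $C^*_{\max}$, and close with some open questions.

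\section{Schedules with few conflicts}\label{sec2}

We first fix the terminology. A \emph{coloring} is any map from the vertices to $[k]=\{1,\ldots,k\}$. It is \emph{proper} if no edge is monochromatic, and its \emph{type} is the vector of its class sizes. A proper coloring is \emph{equitable} if these sizes differ by at most one. The least number of colors in an equitable coloring of $G$ is denoted by $\chi_=(G)$. Let
$$S=\{x\in\mathbb{R}^k: x_i\geq0,\ x_1+\cdots+x_k=1\}.$$
Distances are measured in the maximum norm, and interiors are taken in the hyperplane containing $S$. Constants denoted by $C$ or hidden in $O(\cdot)$ depend only on $d$ and $k$. Terms $o(\cdot)$ refer to $n\to\infty$ with all other parameters fixed.

We work in the pairing model. Give each of $n$ vertices $d$ \emph{ports}, pair the ports uniformly at random, and regard each pair as an edge. Call the resulting multigraph $P_{n,d}$. We use three standard facts (see \cite{wormald}).
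\begin{enumerate}[(F1)]
\item $P_{n,d}$ is simple with probability bounded away from 0, and conditioned on this it is distributed as $G_{n,d}$.
\item Let $Y$ be a function of one or two independent uniformly random orderings of $O(n)$ objects, and suppose that $Y$ changes by $O(1)$ when two objects are exchanged. Then $(Y-\E Y)/n\to0$ in probability, by Azuma's inequality. This covers functions of random pairings.
\item For even $n$, the union of $P_{n,d}$ with an independent uniformly random perfect matching is simple with probability bounded away from 0. Conditioned on this, it has the same a.a.s.\ properties as $G_{n,d+1}$.
\end{enumerate}

Let $\mu(G)$ be the least number of monochromatic edges in a coloring of $G$. For an integer $d\geq3$ and $0\leq t<1/2$, let $P_{n,d,t}$ be $P_{n,d}$ together with an independent uniformly random matching of $\lfloor tn\rfloor$ edges. Call the real number $d+2t$ \emph{admissible} if $\liminf_n \E\mu(P_{n,d,t})/n=0$, and put
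$$d_k=\sup\{\text{admissible numbers}\}.$$
By (F1) and (F2), an integer $d$ is admissible whenever $G_{n,d}$ is a.a.s.\ $k$-colorable. This is the case for $k=3$, $d=4$ by a theorem of Shi and Wormald \cite{sw}, and for $d<2(k-1)\ln(k-1)$ by \cite{kpw}. Hence
\begin{equation}\label{dk}
d_k\geq\max\{k+1,\ 2(k-1)\ln(k-1)-1\}.
\end{equation}
On the other hand, the independence number of $G_{n,d}$ is a.a.s.\ at most $2n\ln d/d$ \cite{bollobas}. So $d\leq2k\ln d$ whenever $d+2t$ is admissible, and $d_k$ is finite.

We shall reveal a few edges of $P_{n,d}$ in advance and prescribe, or \emph{pin}, the colors of some vertices. Fix a tree $T$ of maximum degree $d$ with $2k(k-1)+1$ marked vertices at pairwise distances at least 5. One marked vertex, the \emph{socket}, has degree $d-1$. All other vertices at distance 0, 1 or 2 from a marked vertex have degree $d$. Let $T^*$ be $T$ with the following pins.
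\begin{itemize}
\item The socket is pinned to color 2, and its neighbors to color 1.
\item For each ordered pair $(i,j)$ of distinct colors, two marked vertices are \emph{$(i,j)$-switches}. Such a vertex is pinned to $i$, and all its neighbors are pinned to one color different from $i$ and $j$.
\end{itemize}
Thus an $(i,j)$-switch can later be recolored $j$, and the socket can later be recolored 3.

A \emph{piece} is either $T^*$ or a tree of maximum degree at most $d$ without pins. By a \emph{forest} we mean a disjoint union of pieces. A vertex is \emph{plain} unless it lies in a copy of $T^*$ within distance 2 of a marked vertex. Every plain vertex $v$ of a forest $F$ gets $d-\deg_F(v)$ ports, and the other vertices, including the sockets, get none. A forest on $n$ vertices has between $n$ and $dn$ ports. Every piece has the following property.
\begin{itemize}
\item[($*$)] If one color is forbidden at each of two plain vertices, not necessarily distinct, then the piece still has a proper coloring that obeys its pins.
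\end{itemize}
Indeed, an unpinned vertex has at most one pinned neighbor, and a plain vertex has none. So every unpinned vertex has at least two available colors, except possibly one vertex, which has at least one. We color the unpinned vertices greedily along the tree, starting from the exceptional vertex.

A \emph{profile} $\pi$ assigns a number $\pi_P\geq0$ to each isomorphism class of pieces $P$, so that $\sum_P\pi_P|P|=1$. A sequence of forests $F_n$, where $F_n$ has $n$ vertices, \emph{has profile} $\pi$ if for every $P$ the number of pieces of $F_n$ isomorphic to $P$ is $\pi_Pn+o(n)$. Every profile has such a sequence, and any two of them differ in pieces of total size $o(n)$.

Add to a forest $F$ a uniformly random maximal pairing of its ports. The \emph{faults} of a coloring $\sigma$ of the resulting multigraph are its monochromatic edges and its violated pins. For $b\in\mathbb{Z}^k$ let
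$$U(F,b)=\min_\sigma\big(\text{number of faults of }\sigma+\|\text{type}(\sigma)-b\|_1\big).$$
The proof of the next lemma follows Salez \cite{salez} and Huang \cite{huang}.

\begin{lemma}\label{limit}
There is a function $e(\pi,x)\geq0$, convex in the pair $(\pi,x)$ and continuous in $x\in S$, such that $U(F_n,b_n)/n\to e(\pi,x)$ in probability whenever $F_n$ has profile $\pi$ and $b_n/n\to x$.
\end{lemma}
\begin{proof}
Write $u=\E U$. We claim that for disjoint forests $F,F'$ with $n$ vertices in total,
\begin{equation}\label{subadd}
u(F\cup F',b+b')\leq u(F,b)+u(F',b')+O(n^{2/3}).
\end{equation}
Consider the minimum defining $U(F\cup F',b+b')$ for partial pairings as well. A new edge raises it by 1 if its ends have equal colors in every minimizing coloring, and leaves it unchanged otherwise. This condition is an equivalence relation. Put $\ell=\lceil n^{2/3}\rceil$ and suppose that both $F$ and $F'$ have at least $\ell$ free ports. Let $a_i$ and $a_i'$ be the fractions of these ports in the $i$th equivalence class. A random \emph{cross pair}, with one free port on each side, raises the minimum by $\sum a_ia_i'$ on average. A random pair inside a side chosen by a fair coin raises it on average by at least
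$$\frac12\sum_i\big(a_i^2+a_i'^2\big)-\frac1\ell\ \geq\ \sum_i a_ia_i'-\frac1\ell.$$

Now condition on the number of cross pairs in the maximal pairing. If it is less than $3\ell$, delete them all. Otherwise delete $3\ell$ of them at random, and replace the others one by one: delete a random cross pair, toss a coin, and add a random pair of free ports on the chosen side. At every stage the pairing is uniform given its numbers of pairs of the three kinds. The number of free ports on either side performs a simple random walk of at most $dn$ steps, starting from at least $3\ell$. We stop if it falls to $\ell$, which has probability $\exp(-\Omega(n^{1/3}))$. Each replacement lowers the expected minimum by at most $1/\ell$. When no cross pair is left, we complete the pairing at random on each side. The expected minimum is then at most $u(F,b)+u(F',b')$, and the total error is $O(\ell+n/\ell)$. This proves (\ref{subadd}).

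By repeated halving, (\ref{subadd}) shows that the union $qF$ of $q$ copies of $F$ satisfies $u(qF,qb)\leq q\big(u(F,b)+O(|F|^{2/3})\big)$. Next, adding or deleting pieces of total size $r$ changes $u$ by $O(r)$. This is because random maximal pairings of two sets that differ in one port can be coupled so as to differ in $O(1)$ pairs. Given $\varepsilon>0$, let $n$ be large and $N$ much larger. Then $F_N$ differs from $\lfloor N/n\rfloor F_n$ in pieces of total size at most $\varepsilon N$, and $b_N$ is within $\varepsilon N$ of $\lfloor N/n\rfloor b_n$. So
$$u(F_N,b_N)/N\leq u(F_n,b_n)/n+O(\varepsilon+n^{-1/3}).$$
Hence $u(F_n,b_n)/n$ converges, and its limit depends only on $\pi$ and $x$. Convexity follows from (\ref{subadd}) applied to forests with about $\lambda n$ and $(1-\lambda)n$ vertices. Continuity holds because $U$ is Lipschitz in $b$, and convergence in probability follows from (F2).
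\end{proof}

Since $U$ is Lipschitz in $b$ and $S$ is compact, the convergence is uniform:
\begin{equation}\label{unif}
\max_{b\in nS\cap\mathbb{Z}^k}\big|U(F_n,b)/n-e(\pi,b/n)\big|\to0\quad\text{in probability.}
\end{equation}
In particular, the least number of faults of a coloring, divided by $n$, tends to $\min_xe(\pi,x)$. Let $\pi^\circ$ be the profile in which every piece is a single vertex. It corresponds to $P_{n,d}$. We define
$$K=K_{d,k}=\{x\in S: e(\pi^\circ,x)=0\}.$$
This set is compact, convex and invariant under permutations of the coordinates.

\begin{lemma}\label{outer}
\begin{enumerate}[(a)]
\item For every $\varepsilon>0$, a.a.s.\ the type of every proper coloring of $G_{n,d}$ is within $\varepsilon n$ of $nK$. If $K$ is empty then a.a.s.\ there is no proper coloring.
\item If $d>d_k$ then $K$ is empty.
\item If $d<d_k$ then $K$ is nonempty and $d+2t$ is admissible for some $0<t<1/2$.
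\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from (\ref{unif}) and (F1). By (\ref{unif}), $K_{d,k}$ is nonempty exactly when $d$ is admissible, and in that case $\mu(P_{n,d})/n\to0$ in probability along all $n$. This gives (b).

For (c), take an admissible number $d'+2t>d$, where $d'$ is an integer and $0\leq t<1/2$. Then $d'\geq d$, and $d'$ is admissible too. If $d'=d$ we are done. If $d'>d$ then $\mu(G_{n,d'})/n\to0$ in probability. By (F3) and (F2), all numbers in $[d'-1,d')$ are admissible. We repeat this until we reach $d$.
\end{proof}

It remains to find suitable forests in $P_{n,d}$. Let $F^p$ be obtained from $P_{n,d}$ by keeping each edge independently with probability $p$. Given $F^p$, the remaining ports are paired uniformly at random.

\begin{lemma}\label{perc}
For every sufficiently small $p>0$ there are a profile $\pi^p$ and sets $\mathcal{F}_n$ of forests without pins such that
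\begin{enumerate}[(a)]
\item $\Prob(F^p\in\mathcal{F}_n)\geq1-O(\sqrt p)-o(1)$;
\item every $F\in\mathcal{F}_n$ satisfies $\sum_{P:\,|P|\geq2}|P|^7\leq\sqrt p\,n$, where $P$ runs over the pieces of $F$, and every sequence $F_n\in\mathcal{F}_n$ has profile $\pi^p$;
\item $0<\pi^p_T\leq\sqrt p$, and $e(\pi^p,x)=e(\pi^\circ,x)$ for all $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
The expected number of cycles of length $j\geq1$ in $P_{n,d}$ is at most $d^j$. So $F^p$ contains a cycle with probability $O(p)$. A vertex lies in at most $d^{2(j-1)}$ subtrees with $j$ vertices, so its component in $F^p$ has at least $j$ vertices with probability at most $(d^2p)^{j-1}$. Thus the sum in (b) has expectation $O(pn)$, and exceeds $\sqrt p\,n$ with probability $O(\sqrt p)$.

The components of two given vertices converge in distribution to two independent percolation clusters in the infinite $d$-regular tree. Such a cluster is almost surely finite, and is isomorphic to $T$ with positive probability. By Chebyshev's inequality, the number of components of each kind, divided by $n$, converges in probability. The limits form a profile $\pi^p$, and a diagonal argument gives sets $\mathcal{F}_n$ satisfying (a) and (b). The bound $\pi^p_T\leq\sqrt p$ follows from (b).

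Finally, in the absence of pins $U$ depends only on the whole multigraph. By Lemma \ref{limit}, $U/n$ tends in probability to $e(\pi^\circ,x)$ for $P_{n,d}$, and to $e(\pi^p,x)$ conditionally on $F^p\in\mathcal{F}_n$. By (a) the two limits are equal.
\end{proof}

For $0\leq\rho<\pi^p_T$, let $\pi^{p,\rho}$ be the profile obtained when $\lfloor\rho n\rfloor$ pieces isomorphic to $T$ are turned into copies of $T^*$. It is an affine function of $\rho$.

\section{Removing the last conflicts}\label{sec3}

Call a forest on $n$ vertices \emph{light} if $\sum_{|P|\geq2}|P|^7\leq n/2$. For $p\leq1/4$ the forests in $\mathcal{F}_n$ are light, with or without added pins. A light forest has at least $n/2$ one-vertex pieces. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\text{any $j$ pieces of a light forest have total size at most $\sqrt{2jn}$.}
\end{equation}

Fix a light forest $F$. We now call its ports \emph{ordinary}, and we give every plain vertex one more port, called \emph{spare}. The spare ports will be needed in Section \ref{sec4}. Order the ports of each sort uniformly at random, independently for the two sorts. Let the $i$th pair of a sort consist of the ports in positions $2i-1$ and $2i$. Let $G(m,w)$ be $F$ together with the first $m$ ordinary pairs and the first $w$ spare pairs. The total number of ordinary pairs is denoted by $M$. A piece is \emph{spoiled} in $G(m,w)$ if one of these $m+w$ pairs has both ports in it.

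A \emph{partial coloring} is a map $\sigma:V(F)\to\{0,1,\ldots,k\}$ which on each piece is either identically 0, or a proper coloring that obeys the pins. In the first case the piece and its vertices are \emph{blank}. For a port $z$, we write $\sigma(z)$ for the value at its vertex. We say that $\sigma$ \emph{respects} an edge unless both ends have the same nonzero value. A family $Z$ of partial colorings \emph{survives} a list of constraints if some member of $Z$ satisfies all of them. An edge, viewed as a constraint, is satisfied when it is respected.

In the next two lemmas $Z$ is an arbitrary fixed family, and we are given one or two disjoint sets of ports. A \emph{batch of size $g$} consists of $g$ uniformly random disjoint pairs from each of the given sets. Whenever we speak of a batch, the sets are assumed large enough to contain it. The first lemma adapts to pairings the idea of replacing one strong random constraint by several weak ones. The idea comes from Friedgut \cite{friedgut} and from Achlioptas and Friedgut \cite{af}; compare also the recent work on random SAT \cite{carenini,openai}.

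\begin{lemma}\label{replace}
Let $z_1,\ldots,z_r$ be distinct uniformly random ports, each taken from a prescribed one of the given sets. For each $i$, let the $i$th constraint be void, or the condition $\sigma(z_i)\neq c_i$ with a fixed $c_i\in[k]$, or the edge $z_iz_{i'}$ with a fixed $i'<i$. Then for every integer $h\geq1$,
$$\Prob(Z\text{ survives these constraints})\geq\Prob(Z\text{ survives a batch of size }rh)-8r/h.$$
\end{lemma}
\begin{proof}
Choose $r$ disjoint random sequences of $2h$ ports each, called slots, with the $i$th slot taken from the set prescribed for $z_i$. Let $z_i$ be the first port of the $i$th slot. For $i=r,r-1,\ldots,1$ in turn, replace the $i$th constraint by the $h$ consecutive pairs of the $i$th slot. At the end we have a part of a batch of size $rh$. So it suffices to show that one replacement raises the probability of survival by at most $8/h$.

When we treat $i$, no other constraint involves the $i$th slot. Condition on the other slots, and let $Z'$ consist of the members of $Z$ that satisfy the other constraints. We may assume $Z'\neq\emptyset$. Let $W$ be the set of ports available for the $i$th slot. Let $\Phi\subseteq W$ be the set of values of $z_i$ for which $Z'$ does not survive the $i$th constraint, and put $f=|\Phi|/|W|$. Every member of $Z'$ is constant and nonzero on $\Phi$. Hence $Z'$ survives no pair inside $\Phi$, and it is enough to show that the slot contains such a pair with probability at least $f-8/h$.

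If $|\Phi|\leq1$ then $f\leq1/h$ and there is nothing to prove. Otherwise the number $Y$ of pairs inside $\Phi$ has mean $\nu\geq hf^2/2$. The events that two given pairs lie inside $\Phi$ are negatively correlated, so $\E Y^2\leq\nu+\nu^2$ and $\Prob(Y>0)\geq\nu/(1+\nu)$. If $f\geq1/2$ then $f-\nu/(1+\nu)\leq1/(1+\nu)\leq8/h$. If $f<1/2$ then
$$f-\frac{\nu}{1+\nu}=\frac{f-\nu(1-f)}{1+\nu}\leq\max\{0,\,f-hf^2/4\}\leq\frac1h,$$
as required.
\end{proof}

Let $v_1,\ldots,v_r$ be plain vertices of a piece $P$, not necessarily distinct. A tuple $y=(y_1,\ldots,y_r)$ of ports outside $P$ \emph{blocks} $Z$ if there are no $\sigma\in Z$ and no proper coloring $\tau$ of $P$ obeying the pins such that $\tau(v_j)\neq\sigma(y_j)$ for all $j$. The essential point of the next lemma is that the exponent $3/2$ is greater than 1.

\begin{lemma}\label{block}
Suppose that the given sets contain no port of $P$, and that $Z$ survives a batch of size $g$ with probability at least $1/2$. Then a tuple of $r$ distinct uniformly random ports, each from a prescribed set, blocks $Z$ with probability at most $Cr^6g^{-3/2}$.
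\end{lemma}
\begin{proof}
Put $\eta=1/(2(k+1)^2)$, $c=\sqrt{\eta/34}$ and $L=\lfloor c\sqrt g/r\rfloor$. The empty tuple does not block $Z$, so let $r\geq1$. We may assume $L\geq2r$, since otherwise $g=O(r^4)$ and the bound is trivial. Each set has at least $2g$ ports. So at the price of a factor 2 we may choose the coordinates of the tuple independently.

Let $\beta_i$ be the largest probability of blocking when some $i$ coordinates are fixed and the others are chosen independently. Put $\beta_i=0$ for $i>r$. We have to bound $\beta_0$.

Fix $i\leq2$ coordinates for which $\beta_i$ is attained. If $i=r$ then $\beta_i=0$ by $(*)$, so assume $i<r$. Split $Z$ into at most $(k+1)^2$ parts according to the values at the fixed ports. Some part $Z'$ survives a batch of size $g$ with probability at least $\eta$. By $(*)$ there is a coloring $\tau$ of $P$, proper and obeying the pins, such that $\tau(v_j)\neq\sigma(y_j)$ for every fixed coordinate $j$ and every $\sigma\in Z'$.

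For each remaining coordinate $j$ take $L$ independent random ports, and impose on each of them the constraint that its value is not $\tau(v_j)$. There are $r'\leq c\sqrt g$ such ports, and they are distinct with probability at least $1-r'^2/g$. By Lemma \ref{replace} with $h=\lfloor g/r'\rfloor$, the family $Z'$ survives these constraints with probability at least $\eta-17r'^2/g\geq\eta/2$.

Form $L^{r-i}$ tuples by selecting one of the $L$ samples for each remaining coordinate. Let $Y$ be the fraction of these tuples that block $Z$. Then $\E Y=\beta_i$, and we have just shown that $\Prob(Y=0)\geq\eta/2$. Two selections with no common sample are independent. Two selections with exactly $j\geq1$ common samples both block with probability at most $\beta_i\beta_{i+j}$, and such pairs form a fraction at most $(r/L)^j$ of all pairs of selections. Therefore
$$\frac\eta2\,\beta_i^2\leq\operatorname{Var}Y\leq\beta_i\sum_{j\geq1}(r/L)^j\beta_{i+j}.$$
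Recall that $r/L\leq1/2$ and that all $\beta_j$ are at most 1. Taking $i=2,1,0$ in turn, we get $\beta_2=O(r/L)$, $\beta_1=O((r/L)^2)$ and $\beta_0=O((r/L)^3)=O(r^6g^{-3/2})$.
\end{proof}

Let $\varphi$ be a fixed nonnegative integer-valued function of maps $V(F)\to\{0,\ldots,k\}$, which changes by at most 1 when the value at one vertex is changed. The \emph{cost} of a partial coloring $\sigma$ is
$$2\cdot(\text{number of blank vertices})+\varphi(\sigma).$$
Coloring a blank piece always lowers the cost. Let $H(m,w)$ be the least cost of a partial coloring that respects $G(m,w)$, and call a partial coloring attaining it \emph{optimal}. The function $H$ is nondecreasing in both arguments. The next lemma says that, as long as $H$ stays constant, few pieces can be blank.

\begin{lemma}\label{repair}
Let $G=G(m,w)$ and $G'=G(m+g,w+g)$. If $w=0$, we may instead take $G'=G(m+g,0)$. Let $X$ be the total size of the pieces that are not spoiled in $G$ and are blank in some partial coloring of cost $H(m,w)$ that respects $G'$. Then $\E X\leq Cng^{-7/5}$.
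\end{lemma}
\begin{proof}
In the second variant we ignore the spare ports throughout. Fix a piece $P$ and put $R=(d+1)|P|$. Since $F$ is light, it suffices to show that $P$ is counted in $X$ with probability $O(R^6g^{-7/5})$. We may assume that $g$ exceeds both $2R$ and a large constant.

Condition on the positions of the ports of $P$ in the orderings, and assume that $P$ is not spoiled in $G$. Condition also on all pairs of $G$ that avoid $P$. The remaining positions are filled uniformly with the remaining ports. These positions include those of the partners $y_1,\ldots,y_r$ of the ports of $P$ used in $G$, where $r\leq R$. They also include at least $g/2$ pairs of each sort which belong to $G'$ but not to $G$. From these pairs we form $B=\lceil2\log_2g\rceil$ batches of size $g'=\lfloor g/(2B)\rfloor$.

Let $Z$ be the family of cheapest partial colorings among those that respect $G$ and leave $P$ blank. This family is determined by the conditioning. Suppose that $P$ is counted in $X$. Then the members of $Z$ have cost $H(m,w)$, and one of them respects $G'$. So $Z$ survives each batch. Moreover, the tuple $y$ blocks $Z$, with $v_j$ being the vertex of $P$ joined to $y_j$. Otherwise we could color $P$ and get a cost below $H(m,w)$.

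Reveal the batches one by one. For $0\leq i<B$ let $\xi_i$ be the conditional probability that $y$ blocks $Z$, given the first $i$ batches. Put $\xi=CR^6g'^{-3/2}$, with $C$ from Lemma \ref{block}. If $\xi_i>\xi$ then, by that lemma applied to the ports not yet revealed, $Z$ survives the next batch with conditional probability less than $1/2$. So the probability that all $\xi_i$ exceed $\xi$ and $Z$ survives each batch is at most $2^{-B}\leq g^{-2}$. On the other hand, by conditioning at the first $i$ with $\xi_i\leq\xi$, the probability that such an $i$ exists and $y$ blocks $Z$ is at most $\xi$. Finally, $\xi+g^{-2}=O(R^6g^{-7/5})$.
\end{proof}

We shall apply Lemma \ref{repair} repeatedly, here and in Section \ref{sec4}, with the following parameters. Given a small $\delta_0>0$, put
\begin{equation}\label{par}
\delta_{j+1}=\delta_j^{1.02},\qquad g_j=\lceil\delta_j^{-3/4}\rceil,\qquad\ell_j=\lceil\delta_j^{1/5}n\rceil.
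\end{equation}
For every fixed $a>0$, the sum $\sum_j\delta_j^a$ tends to 0 with $\delta_0$. For $g=g_j$, Lemma \ref{repair} gives $\E X\leq C\delta_j^{1.05}n$, and so
\begin{equation}\label{markov}
\Prob(4X>\delta_{j+1}n)=O(\delta_j^{0.03}).
\end{equation}

\begin{lemma}\label{exact}
Let $F_n$ be light forests with profile $\pi$, let $e(\pi,x)=0$, and let $0<\varepsilon<1/4$. Then a.a.s.\ either some piece is spoiled in $G(M,0)$, or $G(M-\lfloor\varepsilon n\rfloor,0)$ has a proper coloring that obeys the pins and has type within $\varepsilon n$ of $nx$.
\end{lemma}
\begin{proof}
Let $D(\sigma)=\max_{i\in[k]}\big||\sigma^{-1}(i)|-\lfloor x_in\rfloor\big|$. By Lemma \ref{limit}, a.a.s.\ $G(M,0)$ has a coloring with $o(n)$ faults and $D=o(n)$. Make blank every piece that meets a fault. By (\ref{cs}), there is $\delta_0=\delta_0(n)\to0$, with $\delta_0\geq1/n$, such that for $\varphi=D$ we have $H(M,0)\leq\delta_0n$ a.a.s.

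Use the parameters (\ref{par}), and let $J$ be the first index with $\delta_Jn<1$. Put
$$m_j=M-2\sum_{i<j}\ell_i,\qquad\Delta_j=\sum_{i<j}\lfloor\delta_in\rfloor,\qquad\varphi_j=\max\{0,D-\Delta_j\}.$$
Both $M-m_J$ and $\Delta_J$ are $o(n)$. Let $H_j(m)$ denote $H(m,0)$ for $\varphi=\varphi_j$. Let $E_j$ be the event $H_j(m_j)\leq\delta_jn$, and let $A$ be the event that no piece is spoiled in $G(M,0)$.

Fix $j<J$. Since $\delta_j\geq1/n$, we have $g_j\leq\ell_j$. Choose an integer $m$ uniformly from $[m_{j+1},m_{j+1}+\ell_j)$, independently of the graph. On $E_j$ the function $H_j$ increases at most $\delta_jn$ times up to $m_j$. Hence the probability that $E_j$ holds and $H_j(m+g_j)>H_j(m)$ is at most $g_j\delta_jn/\ell_j\leq2\delta_j^{0.05}$.

Suppose now that $A$ and $E_j$ hold and $H_j(m+g_j)=H_j(m)$. Let $\sigma$ be optimal for $G(m+g_j,0)$. It has at most $X$ blank vertices, with $X$ as in Lemma \ref{repair}. Also $\varphi_j(\sigma)\leq\delta_jn$, which gives $\varphi_{j+1}(\sigma)=0$. Thus $H_{j+1}(m_{j+1})\leq2X$. By (\ref{markov}),
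$$\Prob(A\text{ and }E_j\text{ hold, but }E_{j+1}\text{ fails})=O(\delta_j^{0.03}).$$
The sum of these probabilities tends to 0. So a.a.s.\ either $A$ fails or $E_J$ holds. In the latter case $H_J(m_J)=0$, which means that $G(m_J,0)$ has a proper coloring obeying the pins with $D\leq\Delta_J$.
\end{proof}

\section{Assigning jobs in advance}\label{sec4}

To apply Lemma \ref{exact} to a forest with sockets and switches, we must know that $\rho n$ copies of $T^*$ cause only $o(n)$ faults. The obvious bound is $O(\rho n)$. The method of Section \ref{sec3} could remove that many faults, but only by omitting far more edges than the sockets can make harmless. We therefore omit edges of the extra matching provided by Lemma \ref{outer}(c) instead. This requires comparing the influence of an ordinary pair with that of a spare pair. We do so by a local modification of the graph, in the spirit of Aizenman and Grimmett \cite{ag}.

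Throughout this section $\varphi=0$. It is important in the next lemma that the constants do not depend on $\gamma$.

\begin{lemma}\label{trade}
There are constants $\delta^*>0$ and $C$, depending only on $d$ and $k$, with the following property. Fix $0<\delta<\delta^*$ and $0<\gamma<1/8$, and put $g=\lceil\delta^{-3/4}\rceil$ and $\ell=\lceil\delta^{1/5}n\rceil$. For every light forest and every $m$ with $M-2\gamma n\leq m\leq M-\gamma n$,
$$\Prob\big(H(m,\ell)>\delta^{1.02}n\big)\leq\Prob\big(H(m+g,3\ell)>\delta n\big)+C\delta^{0.03}+o(1).$$
\end{lemma}
\begin{proof}
We choose $\delta^*$ so that $3\ell\leq n/8$ for large $n$. Then $3\ell$ spare pairs use at most half of the spare ports.

In a graph with $H\leq\delta n$, call two vertices \emph{tied} if every optimal partial coloring gives them the same nonzero value. In a graph with $H>\delta n$, no vertices are tied. Two ports are tied if their vertices are. The relation is symmetric and transitive. A new edge increases $\widetilde H=\min\{H,\lfloor\delta n\rfloor+1\}$ exactly when its ends are tied.

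Let $q(m,w)$ be the probability that the next ordinary pair is tied in $G(m,w)$, and let $q'(m,w)$ be the same probability for the next spare pair. Write $\langle\cdot\rangle$ for the average over $\ell\leq w<2\ell$. Since $\sum_wq'(m,w)\leq\delta n+1$, for every fixed integer $i$ and large $n$ we have
\begin{equation}\label{qspare}
\langle q'(m,w+i)\rangle\leq2\delta^{4/5}.
\end{equation}
Our aim is a similar bound on $q$. Inequality (\ref{qspare}) and the first two steps below remain valid if $m$ is shifted by an amount independent of $n$.

\medskip\noindent\emph{Step 1: few vertices are tied.} Let $Y(m,w)$ be the number of ordered pairs of tied plain vertices in $G(m,w)$, equal vertices included. Let $Y'$ count those pairs in which both spare ports are free, and $Y''$ those in which both are used. Applying $(a+b)^2\leq2a^2+2b^2$ to each class of tied vertices gives $Y\leq2Y'+2Y''$. By symmetry,
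$$\E Y'\leq n^2q'(m,w)+n,\qquad\E Y''\leq(2w)^2\theta(w)+n.$$
Here $\theta(w)$ is the probability that $z_2$ and $z_3$ are tied in $G(m,w)$, where $z_1z_2$ and $z_3z_4$ are its last two spare pairs.

Condition on $G(m,w-2)$, and let $Z$ be its family of optimal partial colorings. If $H(m,w-2)>\delta n$ then $z_2$ and $z_3$ are not tied. They are not tied either if $Z$ survives the three edges $z_1z_2$, $z_2z_3$, $z_3z_4$, because a surviving member is optimal for $G(m,w)$. Apply Lemma \ref{replace} to these edges, with $r=4$ and with the free spare ports as the only set. If $H(m,w-2)\leq\delta n$ and $Z$ does not survive the next $4h$ spare pairs, then one of these pairs increases $\widetilde H$. Hence
$$\theta(w)\leq\sum_{0\leq i<4h}q'(m,w-2+i)+32/h.$$
With $h=\lceil\delta^{-2/5}\rceil$, inequality (\ref{qspare}) gives $\langle\theta(w)\rangle=O(\delta^{2/5})$. Since $w^2=O(\delta^{2/5}n^2)$, for large $n$ we obtain
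\begin{equation}\label{tied}
\langle\E Y(m,w)\rangle=O(\delta^{4/5}n^2).
\end{equation}

\medskip\noindent\emph{Step 2: few free ordinary ports are tied.} We show that for $w\leq3\ell$,
\begin{equation}\label{switch}
q(m,w)\leq C\,\E Y(m+2d,w)/n^2+o(1).
\end{equation}
Let $N_0$ be the number of ordinary ports, and $N=N_0-2m$ the number of free ones. Then $N\geq\gamma n$ and $2m\geq N_0/2$ for large $n$. Call a one-vertex piece \emph{isolated} if all its $d+1$ ports are free. The expected number of isolated pieces is at least $(1/4-o(1))(N/N_0)^dn$. By (F2), a.a.s.\ there are at least $I=(N/N_0)^dn/5$ of them.

Let $\Omega_m$ be the set of possible outcomes for $G(m,w)$, where we record the set of pairs but not their order. All outcomes are equally likely, and
$$|\Omega_{m+2d}|\leq\big(N^2/(2m)\big)^{2d}|\Omega_m|.$$
Take $G\in\Omega_m$ with at least $I$ isolated pieces, and an ordered pair $(z,z')$ of distinct free ordinary ports which are tied in $G$. Fix an optimal $\sigma$ and a value $c\in\{0,\ldots,k\}$ which $\sigma$ takes on at least $N/(k+1)$ free ordinary ports. Choose distinct isolated vertices $v,v'$ carrying neither $z$ nor $z'$. Pair the first ordinary port of $v$ with $z$, and that of $v'$ with $z'$. Pair the other $2d-2$ ordinary ports of $v$ and $v'$ with further free ordinary ports of value $c$ outside $\{v,v'\}$. The result is some $G^+\in\Omega_{m+2d}$. The number of choices is at least
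$$(I-3)^2\Big(\frac N{k+1}-4d\Big)^{2d-2}.$$

In $G^+$ each of $v,v'$ sees at most two values of $\sigma$. As $k\geq3$, we can recolor these two vertices so that $\sigma$ respects $G^+$, without raising its cost. So $G^+$ and $G$ have the same least cost, and every partial coloring optimal for $G^+$ is optimal for $G$. Hence $z$ and $z'$ are tied in $G^+$.

The triple $(G^+,z,z')$ determines $v$ and $v'$, and therefore $G$ and all the choices. For a given $G^+$ there are at most $d^2Y$ ordered pairs of tied ordinary ports. Counting the triples in two ways and dividing by $|\Omega_m|$, we get
$$\big(q(m,w)-o(1)\big)N^2I^2\Big(\frac N{k+1}\Big)^{2d-2}\leq d^2\Big(\frac{N^2}{2m}\Big)^{2d}\,\E Y(m+2d,w).$$
Both sides contain $N$ to the power $4d$, so $N$ cancels. Since $N_0/(2m)\leq2$, we obtain (\ref{switch}) with $C=25d^24^d(k+1)^{2d-2}$.

\medskip\noindent\emph{Step 3: conclusion.} Choose an integer $w$ uniformly from $[\ell,2\ell)$, independently of the graph. By (\ref{qspare}), (\ref{tied}) and (\ref{switch}), the probability that $\widetilde H(m+g,w+g)>\widetilde H(m,w)$ is at most
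$$\sum_{0\leq i<g}\big\langle q(m+i,w)+q'(m+g,w+i)\big\rangle=O(g\delta^{4/5})+o(1)=O(\delta^{0.05})+o(1).$$
If there is no such increase and $H(m+g,3\ell)\leq\delta n$, then $H(m+g,w+g)=H(m,w)$. Considering a partial coloring optimal for $G(m+g,w+g)$, we then see that
$$H(m,\ell)\leq H(m,w)\leq2X+2X'.$$
Here $X$ is as in Lemma \ref{repair}, and $X'$ is the total size of the pieces spoiled in $G(m,w)$. A piece $P$ is spoiled with probability $O(|P|^2/n)$, so $\E X'=O(1)$. The lemma now follows from (\ref{markov}).
\end{proof}

\begin{lemma}\label{pins}
Let $d<d_k$ and let $p>0$ be sufficiently small. Then there are $0<\rho<\pi^p_T$ and $x\in S$ such that $e(\pi^{p,\rho},x)=0$.
\end{lemma}
\begin{proof}
Take $t$ from Lemma \ref{outer}(c). Choose a constant $\delta_0<\delta^*$ so small that the parameters (\ref{par}) satisfy
$$3\delta_0^{1/5}<t/2,\qquad4\delta_{j+1}^{1/5}\leq\delta_j^{1/5}\ \text{ for all }j,\qquad C\sum_j\delta_j^{0.03}\leq1/4,$$
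with $C$ from Lemma \ref{trade}. Then choose $0<\rho<\pi^p_T$ with $|T|\rho<t/2$ and $5\sqrt\rho\leq\delta_0$.

The number $d+2t$ is admissible, and $\Prob(F^p\in\mathcal{F}_n)\geq1/2$ for large $n$. So for an infinite sequence of $n$ we can fix $F_n\in\mathcal{F}_n$ such that $\E\big(\mu(P_{n,d,t})\mid F^p=F_n\big)=o(n)$. We work along this sequence and condition on $F^p=F_n$.

Turn $\lfloor\rho n\rfloor$ pieces of $F_n$ isomorphic to $T$ into copies of $T^*$. Delete the edges of $P_{n,d}$ outside $F_n$ that meet a socket, and pair the freed ordinary ports at random. Among the edges of the extra matching that join two plain vertices, keep $3\ell_0$ chosen at random. The result is distributed as $G(M,3\ell_0)$ for the pinned forest, and it has at most $\rho n$ edges that were not in $P_{n,d,t}$. Take a coloring of $P_{n,d,t}$ with the fewest monochromatic edges. Make blank all copies of $T^*$, and one piece at each monochromatic or new edge. A.a.s.\ this concerns at most $3\rho n$ pieces. By (\ref{cs}), a.a.s.
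$$H(M,3\ell_0)\leq5\sqrt\rho\,n\leq\delta_0n.$$

Now fix an integer $J$ and $0<\gamma<1/8$. Put $m_0=M-\lceil\gamma n\rceil$ and $m_{j+1}=m_j-g_j$. For $j<J$ and large $n$ we have $3\ell_{j+1}\leq\ell_j$, so Lemma \ref{trade} gives
$$\Prob\big(H(m_{j+1},3\ell_{j+1})>\delta_{j+1}n\big)\leq\Prob\big(H(m_j,3\ell_j)>\delta_jn\big)+C\delta_j^{0.03}+o(1).$$
Thus $H(m_J,0)\leq\delta_Jn$ with probability at least $3/4-o(1)$. In that case we color each blank piece properly, obeying its pins, and restore the last $M-m_J$ ordinary pairs. This gives a coloring of $G(M,0)$ with at most $(d\delta_J+\gamma+o(1))n$ faults. By (\ref{unif}),
$$\min_{x\in S}e(\pi^{p,\rho},x)\leq d\delta_J+\gamma.$$
Since $\rho$ was chosen before $J$ and $\gamma$, we may let $J\to\infty$ and $\gamma\to0$.
\end{proof}

\section{Scheduling of random regular graphs}\label{sec3}

We can now describe the feasible load vectors.

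\begin{theorem}\label{main}
Let $k\geq3$ and $d\geq3$ be integers.
\begin{enumerate}[(i)]
\item If $d>d_k$ then a.a.s.\ $G_{n,d}$ has no proper $k$-coloring.
\item If $d<d_k$ then $K=K_{d,k}$ is a compact convex set with nonempty interior, invariant under permutations of the coordinates. For every $\varepsilon>0$ and every compact subset $Q$ of the interior of $K$, a.a.s.\ both of the following hold:
\begin{itemize}
\item the type of every proper $k$-coloring of $G_{n,d}$ is within $\varepsilon n$ of $nK$;
\item every integer vector in $nQ$ is the type of a proper $k$-coloring of $G_{n,d}$.
\end{itemize}
\end{enumerate}
\end{theorem}
\begin{proof}
In view of Lemma \ref{outer}, it remains to show that for $d<d_k$ the interior of $K$ is nonempty and the last assertion holds.

Fix a small $p$, and let $\rho^*$ and $x^*$ be given by Lemma \ref{pins}. Fix $0<\lambda<1$ and put
$$\rho=\lambda\rho^*,\qquad K_\lambda=\lambda x^*+(1-\lambda)K.$$
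By Lemma \ref{perc}(c) and the convexity of $e$, we have $e(\pi^{p,\rho},x)=0$ for all $x\in K_\lambda$. Choose a finite set $\mathcal{N}\subseteq K_\lambda$ such that every point of $K_\lambda$ is within $\rho/2$ of $\mathcal{N}$. Call an integer vector a \emph{target} if its coordinates sum to $n$ and it is within $\rho n/2$ of $n\mathcal{N}$. We claim that with probability at least $1-O(\sqrt p)-o(1)$, either $P_{n,d}$ has a loop or every target is the type of a proper coloring of $P_{n,d}$.

Condition on $F^p=F\in\mathcal{F}_n$, and turn $\lfloor\rho n\rfloor$ pieces isomorphic to $T$ into copies of $T^*$. The estimates below hold for every sequence of such forests, and hence uniformly in $F$. Every socket meets one edge of $P_{n,d}$ outside $F$, which we call its \emph{socket edge}. Let $m$ be the number of the other edges outside $F$. Given $m$, these edges form a uniformly random set of $m$ disjoint pairs of ordinary ports. So we may identify $P_{n,d}$ without its socket edges with $G(m,0)$, for a random ordering independent of $m$.

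A given socket edge leads to another socket with probability at most $\rho$, and $\rho\leq1/|T|<1/4$. By (F2), a.a.s.\ at least $\rho n/2$ socket edges end in ordinary ports. So a.a.s.
$$\rho n/5\leq M-m\leq\rho n.$$
By Lemma \ref{perc}(b), the probability that a piece with at least two vertices is spoiled in $G(M,0)$ is $O(\sqrt p)$. The probability that one of the last $\lfloor\rho n\rfloor$ ordinary pairs is a loop is $O(\rho)=O(\sqrt p)$. If neither happens and $P_{n,d}$ has no loop, then no piece is spoiled in $G(M,0)$. Apply Lemma \ref{exact} with $\varepsilon=\rho/5$ to each $x\in\mathcal{N}$. With probability at least $1-O(\sqrt p)-o(1)$, either $P_{n,d}$ has a loop, or for each $x\in\mathcal{N}$ the graph $G(m,0)$ has a proper coloring that obeys the pins and has type within $\rho n/5$ of $nx$.

Take such a coloring and put the socket edges back. If a socket edge is monochromatic then both its ends have color 2. Recolor one socket on this edge with color 3, and recolor one $(3,2)$-switch in the same piece with color 2. When all socket edges have been treated, we have a proper coloring of $P_{n,d}$ of the same type as before.

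For each ordered pair $(i,j)$, at least $\lfloor\rho n\rfloor$ of the $(i,j)$-switches are still unused. Any set of unused switches can be recolored simultaneously, because their neighbors keep their pinned colors. A target within $\rho n/2$ of $nx$ differs from the present type by at most $0.7\rho n$ in each coordinate. So we reach it by moving switches from the classes that are too large to the classes that are too small. This proves the claim.

By (F1), with probability at least $1-O(\sqrt p)-o(1)$ every target is the type of a proper coloring of $G_{n,d}$. For small $p$ and large $n$ this probability exceeds $1/2$. By Lemma \ref{outer}(a), $K$ must then contain a ball around each point of $\mathcal{N}$, so its interior is nonempty.

Finally, let $Q$ be a compact subset of the interior of $K$. As $\lambda\to0$, the point $(x-\lambda x^*)/(1-\lambda)$ tends to $x$, uniformly in $x\in Q$. So for every $p$ we can choose $\lambda$ with $Q\subseteq K_\lambda$, and then every integer vector in $nQ$ is a target. Since $p$ is arbitrarily small, the theorem follows.
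\end{proof}

By symmetry and convexity, the point $(1/k,\ldots,1/k)$ lies in the interior of $K$ when $d<d_k$. This gives the following corollary. Its statement about ordinary colorability extends the threshold theorem of \cite{ceh} from large $k$ to all $k\geq3$.

\begin{corollary}
Let $d,k\geq3$. A.a.s.\ $G_{n,d}$ is equitably $k$-colorable if $d<d_k$, and is not $k$-colorable if $d>d_k$. In particular, if $d\notin\{d_3,d_4,\ldots\}$ then a.a.s.
$$\chi_=(G_{n,d})=\chi(G_{n,d})=\min\{k\geq3: d<d_k\}.$$
\end{corollary}

We return to the machines. Let $s=s_1+\cdots+s_k$. By the \emph{ideal length} we mean the optimal schedule length for $n$ unit jobs with no incompatibilities. It differs from $n/s$ by a bounded amount.

\begin{theorem}\label{sched}
Let $k\geq3$ and $3\leq d<d_k$, let the speeds be fixed, and let the incompatibility graph be $G_{n,d}$. Then, in probability,
$$\frac{C^*_{\max}}{n}\ \to\ c(s_1,\ldots,s_k)=\min_{x\in K}\max_i\frac{x_i}{s_i}.$$
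If $(s_1/s,\ldots,s_k/s)$ lies in the interior of $K$ then a.a.s.\ $C^*_{\max}$ equals the ideal length. If it lies outside $K$ then $c>1/s$. Moreover, the throughput $1/c$ is a symmetric concave function of the speeds.
\end{theorem}
\begin{proof}
The limit follows from Theorem \ref{main}, because $K$ is the closure of its interior. The loads of an optimal schedule without incompatibilities differ from $ns_i/s$ by bounded amounts. If the normalized speed vector is interior to $K$, then by Theorem \ref{main} these very loads are a.a.s.\ feasible. For any $x\in S$ we have $\max_ix_i/s_i\geq1/s$, with equality only when $x$ is the normalized speed vector. So $c>1/s$ if that vector is not in $K$.

The throughput is the largest $\theta$ such that $\theta x_i\leq s_i$ for all $i$ and some $x\in K$. Suppose that $\theta,x$ satisfy this for one speed vector and $\theta',x'$ for another. Then $\theta+\theta'$ and $(\theta x+\theta'x')/(\theta+\theta')\in K$ satisfy it for their sum. So the throughput is superadditive and positively homogeneous, hence concave. It is symmetric because $K$ is.
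\end{proof}

In particular, making two speeds more equal while keeping their sum never lowers the limiting throughput. For one fast machine and $k\geq d$, the limit can be expressed through a familiar constant. Let $\alpha_d$ be the limit in probability of the independence number of $G_{n,d}$ divided by $n$, which exists by \cite{bgt}. We need the following strengthening of Brooks' theorem.

\begin{lemma}[Catlin \cite{catlin}]\label{catlin}
A graph of maximum degree $d\geq3$ that contains no $K_{d+1}$ has a proper $d$-coloring in which one class is a maximum independent set. \hfill$\Box$
\end{lemma}

\begin{theorem}\label{fast}
Let $k\geq d\geq3$ and $s_1\geq s_2=\cdots=s_k$. Then
$$c(s_1,\ldots,s_k)=\max\Big\{\frac1s,\ \frac{1-\alpha_d}{(k-1)s_2}\Big\}.$$
If $s_1/s<\alpha_d$ then a.a.s.\ $C^*_{\max}$ equals the ideal length.
\end{theorem}
\begin{proof}
By (\ref{dk}) we have $d<d_k$. Theorem \ref{main} shows that $x_1\leq\alpha_d$ for all $x\in K$. The graph $G_{n,d}$ a.a.s.\ contains no $K_{d+1}$, so Lemmas \ref{catlin} and \ref{outer}(a) show that $x_1=\alpha_d$ for some $x\in K$. Put
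$$z(a)=\Big(a,\frac{1-a}{k-1},\ldots,\frac{1-a}{k-1}\Big).$$
Averaging over permutations of the last $k-1$ coordinates gives $z(\alpha_d)\in K$. Since $z(1/k)$ is an interior point of $K$, so is $z(a)$ for $1/k\leq a<\alpha_d$. The normalized speed vector is $z(s_1/s)$, so Theorem \ref{sched} settles the case $s_1/s<\alpha_d$.

Let now $s_1/s\geq\alpha_d$. Every $x\in K$ has $x_i\geq(1-\alpha_d)/(k-1)$ for some $i\geq2$, so $c\geq(1-\alpha_d)/((k-1)s_2)\geq1/s$. The point $z(\alpha_d)$ attains the first bound, because $\alpha_d/s_1\leq1/s$.
\end{proof}

For cubic graphs on three machines with $s_2=s_3$, the critical value of $s_1/s_2$ is thus $2\alpha_3/(1-\alpha_3)$. The bounds $0.432\leq\alpha_3\leq0.456$ of Frieze and Suen \cite{fs} and McKay \cite{mckay} place it between $1.52$ and $1.68$. This particular value can also be obtained from the methods of \cite{fk,fkr}, whereas Theorem \ref{sched} covers three arbitrary speeds.

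\section{Final remarks}

What happens when $d=d_k$? For each $k$ this concerns at most one degree, and none if $d_k$ is not an integer. We expect that $d_k$ is never an integer, but we cannot prove it. Part of our results holds in any case. Lemma \ref{outer}(a) needs no assumption on $d$. Neither does Lemma \ref{exact}, and we may apply it to the forest of single vertices. It shows that for every $x\in K$ and every small $\varepsilon>0$, deleting $\lfloor\varepsilon n\rfloor$ uniformly random edges from $G_{n,d}$ a.a.s.\ leaves a graph with a proper coloring of type within $\varepsilon n$ of $nx$. Only the step from there to the whole graph uses $d<d_k$.

Our proofs rely on optimal partial colorings, so they give no polynomial-time algorithm. Nor do they determine $d_k$ or the boundary of $K$, apart from the points found in Theorem \ref{fast}. The first open case is that of cubic graphs on three machines. What is the shape of the planar body $K_{3,3}$, and can a schedule of ideal length a.a.s.\ be found in polynomial time for all speeds in its interior?

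\end{document}
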